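# Nonparametric estimation of a bivariate extreme value copula with arbitrary marginals

Claude

*Autonomous unpublished manuscript*

## Summary

Capéraà, Fougères & Genest (1997) gave an asymptotically unbiased and uniformly, strongly consistent estimator of the dependence function of a bivariate extreme value copula with known, continuous marginals. Later work removed the need to know the marginals but retained their continuity. Both assumptions are dropped here. A rank-based estimator is constructed which has the two properties whenever the distribution of the data determines the dependence function. This is so for all dependence functions exactly when a set of directions generated by the marginals is dense.

Rates are obtained for marginals whose atoms satisfy $\mathrm{pr}(X=x)\le K\,\mathrm{pr}(X>x)^{1+\xi}$, as do those of an extreme value variable with shape $\xi>0$ rounded to integers. Over this class, the minimax risk in the uniform norm is $n^{-\gamma+o(1)}$, where $\gamma=\min\{\xi/(1+\xi),\frac12\}$ for unknown marginals and $\gamma=\min(\xi,\frac12)$ for known marginals. Its order is exactly $n^{-1/2}$ when $\xi>1$ and $\xi>\frac12$, respectively. The estimators involve neither $\xi$ nor $K$, and the dependence function need not be smooth.

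*Some key words:* Dependence function; Discrete marginals; Extreme value copula; Identifiability; Minimax rate; Rounding; Ties.

## 1. Introduction

Annual maxima of rainfall, wind speed or river level are recorded to the nearest unit, and some extremes are counts. A joint analysis of two such series must therefore cope with ties. Since the proportion of tied observations does not fall as the record grows, their effect cannot be expected to vanish in large samples.

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent observations from the law $P_{A,F,G}$ with distribution function $C\{F(x),G(y)\}$, where

$$C(e^{-p},e^{-q})=e^{-\ell(p,q)},\qquad \ell(p,q)=(p+q)A\Big(\frac p{p+q}\Big)\qquad(p,q\ge0).\tag{1}$$

The dependence function $A$ is convex, with $\max(t,1-t)\le A(t)\le1$ on $[0,1]$. In this paper, $F$ and $G$ are arbitrary distribution functions.

Nonparametric estimation of $A$ began with Pickands (1981). For known continuous marginals, Capéraà, Fougères & Genest (1997, Proposition 4·1) obtained an estimator that is asymptotically unbiased and uniformly, strongly consistent for every $A$. Hall & Tajvidi (2000) considered shape constraints, and Zhang, Wells & Peng (2008) treated higher dimensions. Genest & Segers (2009) and Gudendorf & Segers (2012) replaced the marginals by ranks and proved asymptotic normality for smooth $A$. Bücher, Dette & Volgushev (2011) introduced minimum distance versions, and Dietrich & Trutschnig (2026) studied related estimators for Archimax copulas. This theory concerns continuous data. It does not seem to have been determined when, or how fast, $A$ can be estimated without continuity.

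The present paper gives an estimator for which the conclusions of Capéraà et al. hold under the sole, and necessary, condition that $A$ be identified. It also finds the best exponent of convergence over classes of marginals that include rounded heavy-tailed extreme value distributions. Two consequences may be unexpected. The whole function $A$ can sometimes be estimated at rate $n^{-1/2}$ from integer-valued data. Moreover, ignorance of the marginals can cost a power of $n$, which does not happen in the continuous case.

Other treatments of ties have different aims. A general copula is identified only on the ranges of its marginals (Genest & Nešlehová, 2007). One may then estimate a conventional extension of it (Genest, Nešlehová & Rémillard, 2017), assume a parametric family (Nasri & Rémillard, 2023), or recalibrate tests (Kojadinovic, 2017). Here the target is the function $A$ itself, and model (1) is taken to hold exactly.

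Identification is examined in § 2. Two preliminary bounds in § 3 lead to the estimator and to the main result, Proposition 4·1, in § 4. Lower bounds for all competing estimators appear in § 5, and known marginals are considered in § 6. Limitations are noted in § 7. The longer proofs are given in appendices. Throughout, $\|\cdot\|$ is the uniform norm on $[0,1]$ and $M$ is a constant whose value may change.

## 2. Motivation

Call

$$\Gamma_F=\{p\in[0,\infty):e^{-p}\text{ belongs to the closure of the range of }F\}$$

the grid of $F$. Each atom $x$ of $F$ leaves a gap $(-\log F(x),-\log F(x-))$ in it. The data carry information on $\ell$ only at points of $\Gamma_F\times\Gamma_G$. By homogeneity, each such point reveals a value of $A$ on the set of directions

$$\mathcal D=\{p/(p+q):p\in\Gamma_F,\ q\in\Gamma_G,\ p+q>0\}.$$

Say that $A$ is identified if no other dependence function yields the same law $P_{A,F,G}$.

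**Proposition 2·1.** *Two dependence functions yield the same law if and only if they agree on $\mathcal D$. Every dependence function is identified if and only if $\mathcal D$ is dense in $[0,1]$.*

The first statement follows from (1), and continuity then shows that density is sufficient. If $\mathcal D$ misses an interval, take a strictly convex $A$ and replace it by its chord on that interval. The result is a different dependence function with the same law.

The set $\mathcal D$ is dense when one marginal is continuous and the other is nondegenerate, even if the latter is binary. It is not dense when both have finite support. For Gumbel variables with scales $\sigma_1$ and $\sigma_2$, rounded to integers, $\log(p/q)$ runs through a translate of $\{j/\sigma_1-k/\sigma_2:j,k\in\mathbb Z\}$. In that case, $\mathcal D$ is dense precisely when $\sigma_1/\sigma_2$ is irrational.

Rates depend on the size of the gaps. Fix $K>0$ and, for $\xi\ge0$, let $\mathcal M(\xi)$ consist of all $F$ such that

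$$F(x)-F(x-)\le K\{1-F(x)\}^{1+\xi}\qquad(x\in\mathbb R).\tag{2}$$

These classes decrease as $\xi$ grows, and each contains all continuous distributions. For $K$ large enough, $\mathcal M(\xi)$ also contains any given generalised extreme value distribution with shape $\xi$, rounded to integers.

If $F\in\mathcal M(\xi)$, any gap $(p,p')$ with $p\le1/(2K+2)$ satisfies

$$p'-p\le2Kp^{1+\xi},\tag{3}$$

because $e^{-p}-e^{-p'}\le Kp^{1+\xi}$ and hence $e^{-p'}\ge\frac12$. Among the largest fraction $\rho$ of the observations, directions are thus resolved to within a multiple of $\rho^\xi$. The body of the sample offers many observations on a coarse grid, whereas the tail offers few observations on a fine grid. This suggests fitting the model at all levels at once.

## 3. Two preliminary bounds

Put $w(m)=\{m\log(e/m)\}^{1/2}$ for $0<m\le1$, and $w(0)=0$. For a class $\mathcal S$ of Borel sets, define

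$$\Delta_{\mathcal S}(P,Q)=\sup_{R\in\mathcal S}\frac{|P(R)-Q(R)|}{w\{P(R)\vee Q(R)\}},\tag{4}$$

with $0/0=0$. The subscript is omitted when $\mathcal S$ is the class of rectangles, that is, of products of two arbitrary intervals. Weights depending on scale in this way are familiar from multiscale testing (Dümbgen & Spokoiny, 2001). Let $P_n$ be the empirical law of a sample from $P$.

**Proposition 3·1.** *The function $\Delta_{\mathcal S}$ satisfies the triangle inequality. If $\mathcal S$ is a suitably measurable Vapnik–Chervonenkis class, then*

$$\mathrm{pr}\{\Delta_{\mathcal S}(P_n,P)>M(y/n)^{1/2}\}\le e^{-y}\qquad(y\ge1),$$

*where $M$ depends only on the dimension of the class.*

The only classes needed below are formed from rectangles and from Boolean combinations of a fixed number of half-planes. The next result converts closeness of two laws into closeness of their dependence functions.

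**Proposition 3·2.** *Let $P=P_{A,F,G}$ and $Q=P_{\tilde A,\tilde F,\tilde G}$ satisfy $\Delta(P,Q)\le\varepsilon$, and let $\tilde\ell$ correspond to $\tilde A$.*

(i) *For all $(p,q)\in\Gamma_F\times\Gamma_G$, one has $|\tilde\ell(p,q)-\ell(p,q)|\le3e^{p+q}\varepsilon$.*

(ii) *Suppose that one of $F$ and $G$ belongs to $\mathcal M(\xi)$, with $\xi>0$, and the other to $\mathcal M(0)$. Let*

$$\gamma=\tfrac12\quad\text{if }\xi>1,\qquad 0<\gamma<\xi/(1+\xi)\quad\text{if }\xi\le1.\tag{5}$$

*Then $\|\tilde A-A\|\le M\varepsilon^{2\gamma}$, where $M$ depends only on $K$, $\xi$ and $\gamma$.*

Nothing is assumed about $\tilde F$ and $\tilde G$. Far in the tail, their grids may be displaced from those of $F$ and $G$ by many gaps. The proof absorbs this displacement by using the fact that the difference between two translates of a convex function is monotone. It then passes from level to level, with a balance of errors resembling that of multilevel Monte Carlo (Giles, 2008).

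## 4. Definition of the estimator

Let $x_1<\cdots<x_I$ and $y_1<\cdots<y_J$ be the distinct observed values. Choose $(A_n,\hat F,\hat G)$ to minimise

$$\Delta(P_n,P_{\tilde A,\tilde F,\tilde G})\tag{6}$$

over all dependence functions $\tilde A$ and all marginals supported on these values. This is a minimum distance estimator in the sense of Wolfowitz (1957). The thresholds $\tilde F(x_i)$ and $\tilde G(y_j)$ are fitted jointly with the dependence, as they may be for the polychoric correlation (Olsson, 1979).

Criterion (6) is a maximum over blocks of adjacent cells in the $I\times J$ contingency table. It is continuous on a compact parameter set, so a minimiser exists. Fix one for each table. Then $A_n$ is a rank statistic, involves no tuning constant, and is always a dependence function.

**Proposition 4·1.** *Let $F$ and $G$ be arbitrary and unknown.*

(i) *If $A$ is identified, then $\|A_n-A\|\to0$ almost surely and $\|E(A_n)-A\|\to0$. In particular, both conclusions hold for every $A$ when $\mathcal D$ is dense.*

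(ii) *If $\mathcal D$ is not dense, no estimator is consistent for every $A$, and none is asymptotically unbiased for every $A$, even if it uses $F$ and $G$.*

(iii) *If one marginal belongs to $\mathcal M(\xi)$, with $\xi>0$, and the other to $\mathcal M(0)$, then, for $\gamma$ as in (5) and all $A$ and $n$,*

$$E\|A_n-A\|\le Mn^{-\gamma},$$

*where $M$ depends only on $K$, $\xi$ and $\gamma$. Furthermore, $\|A_n-A\|=O\{(n^{-1}\log n)^\gamma\}$ almost surely.*

To prove this, write $P=P_{A,F,G}$. Move each coordinate of a point up to the nearest observed value, or to the largest observed value if there is none above it. This map fixes $P_n$ and sends $P$ to a law $P'$ that is eligible in (6), with the same $A$. Inverse images of rectangles are rectangles, so $\Delta(P_n,P')\le\Delta(P_n,P)$. Therefore

$$\Delta(P,P_{A_n,\hat F,\hat G})\le2\Delta(P_n,P).\tag{7}$$

By Proposition 3·1, the right-hand side has expectation at most $Mn^{-1/2}$ and is almost surely $O\{(n^{-1}\log n)^{1/2}\}$. Part (iii) now follows from Proposition 3·2(ii) and Jensen's inequality.

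By (7) and Proposition 3·2(i), almost surely $A_n\to A$ at every point of $\mathcal D$. The dependence functions form a compact set in the uniform norm, and every limit point of $(A_n)$ agrees with $A$ on $\mathcal D$. If $A$ is identified, each limit point equals $A$. Bounded convergence completes the proof of (i). Part (ii) follows from Proposition 2·1.

## 5. Comparison with other estimators

Some change of estimator is unavoidable. At $t=\frac12$, with the usual weight $\frac12$, the estimator of Capéraà et al. (1997) equals

$$\frac12\exp\Big\{\frac1{2n}\sum_{i=1}^n\Big|\log\frac{\log U_i}{\log V_i}\Big|\Big\},\qquad U_i=F(X_i),\quad V_i=G(Y_i).$$

Take $X=\lfloor X^*\rfloor$ and $Y=\lfloor X^*+\frac12\rfloor$, with $X^*$ unit Fréchet. Both marginals satisfy (2) with $\xi=1$ and a suitable $K$, and $A(\frac12)=\frac12$. Since $U_i\ne V_i$, however, the displayed statistic has a limit greater than $\frac12$. The same is true if $U_i$ and $V_i$ are independently randomised within the jumps of $F$ and $G$.

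The exponent in Proposition 4·1 cannot be improved. Let

$$R_n(\xi)=\inf_{\hat A}\ \sup_{A}\ \sup_{F,G\in\mathcal M(\xi)}E\|\hat A-A\|,$$

where the infimum is over all estimators, whether or not they are based on ranks.

**Proposition 5·1.** *For every $\xi>0$, one has $\liminf n^{1/2}R_n(\xi)>0$. If $\xi<1$ and $\gamma>\xi/(1+\xi)$, then $n^\gamma R_n(\xi)\to\infty$.*

Together with Proposition 4·1, this gives

$$R_n(\xi)\asymp n^{-1/2}\quad(\xi>1),\qquad R_n(\xi)=n^{-\xi/(1+\xi)+o(1)}\quad(0<\xi\le1).\tag{8}$$

As $\mathcal M(\xi)\subset\mathcal M(0)$, the same rates hold for the larger class in Proposition 4·1(iii). The exponent is thus governed by the finer of the two marginals, and the single estimator $A_n$ attains it for every $\xi$.

## 6. Known marginals

When $F$ and $G$ are known, information can be averaged along rays. For a point $(x,y)$, put $p=-\log F(x)$ and $q=-\log G(y)$. For $0<\rho\le1$ and $0<t<1$, let

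$$k_{\rho,t}=\min\Big\{1,\frac p{\rho t},\frac q{\rho(1-t)}\Big\},\qquad B_\rho=\{p\wedge q<\rho\},\qquad\lambda(t)=\log\frac t{1-t}.$$

The first of these is a truncated form of the variable used by Pickands (1981). Define $\Delta^*(P,Q)$ as the larger of $\Delta(P,Q)$ and

$$\sup_{\rho}\ \sup_{t\ne t'}\frac{|\int(k_{\rho,t}-k_{\rho,t'})\,d(P-Q)|}{|\lambda(t)-\lambda(t')|\,w\{P(B_\rho)\vee Q(B_\rho)\}}.$$

Let $A_n^*$ be a measurably chosen minimiser of $\Delta^*(P_n,P_{\tilde A,F,G})$. The minimum is attained, as the criterion is lower semicontinuous in $\tilde A$.

**Proposition 6·1.** *Suppose that $F,G\in\mathcal M(\xi)$ are known, with $\xi>0$. Let $\gamma=\frac12$ if $\xi>\frac12$, and let $0<\gamma<\xi$ otherwise. Then*

$$E\|A_n^*-A\|\le Mn^{-\gamma},$$

*where $M$ depends only on $K$, $\xi$ and $\gamma$. Conversely, the maximal risk over $A$ and $F,G\in\mathcal M(\xi)$ of any estimator that is given the marginals is at least $M^{-1}n^{-\min(\xi,1/2)}$ for all large $n$.*

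For $\frac12<\xi<1$, the rate $n^{-1/2}$ is therefore attainable over the class when the marginals are known, but not when they are unknown.

## 7. Discussion

At and below the thresholds $\xi=1$ and $\xi=\frac12$, the results determine the exponent of the minimax risk but leave a factor $n^{o(1)}$ undecided. The lower bounds concern the class (2). A particular pair of marginals may allow faster convergence, depending on the arithmetic of its grids.

No limiting distribution has been derived. The minimisation in (6) is not a convex problem, and neither its computation nor the small-sample behaviour of $A_n$ has been studied. Finally, the monotonicity argument behind Proposition 3·2 is one-dimensional, so the rates for unknown marginals are established for pairs only.

## Appendix 1

### *Proof of Proposition 3·1*

Both $w(m)$ and $m/w(m)$ increase on $(0,1]$. Hence $(m-a)/w(m)$ increases in $m\ge a$. For $a\le b$ and any $c\in[0,1]$, it follows that

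$$\frac{b-a}{w(b)}\le\frac{|a-c|}{w(a\vee c)}+\frac{|b-c|}{w(b\vee c)}.$$

Indeed, if $c\le b$, both denominators on the right are at most $w(b)$. If $c>b$, the first term alone suffices. This proves the triangle inequality.

Li, Long & Srinivasan (2001) showed the following for a class of dimension $v$. There is an absolute constant $M_0$ such that, for $0<\nu\le\frac12$ and $0<a,\delta<1$, the condition

$$n\ge M_0\{v\log(1/\nu)+\log(1/\delta)\}/(a^2\nu)$$

implies, with probability at least $1-\delta$, that

$$|P_n(R)-P(R)|\le a\{P_n(R)+P(R)+\nu\}\qquad(R\in\mathcal S).$$

This conclusion is trivial for $a\ge1$. Apply it for every $k\ge1$, with $\nu=2^{-k}$, $\delta=2^{-k}e^{-y}$ and $a^2=M2^k(k+y)/n$. All the conclusions hold together with probability at least $1-e^{-y}$. If $m=P_n(R)\vee P(R)$ lies in $(2^{-k},2^{1-k}]$, they give

$$|P_n(R)-P(R)|\le3am\le M\{m(k+y)/n\}^{1/2}\le Mw(m)(y/n)^{1/2},$$

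as required.

One further property of $\Delta$ will be used. If $\Delta(P,Q)\le\varepsilon$, $P(R)\le m\le\frac12$ and $\varepsilon w(m)\le m/2$, then

$$Q(R)\le2m,\qquad|P(R)-Q(R)|\le2\varepsilon w(m).\tag{A1·1}$$

For $Q(R)>2m$ would give $\Delta(P,Q)\ge m/w(2m)>m/\{2w(m)\}\ge\varepsilon$. The second inequality follows from the first.

## Appendix 2

### *Proof of Proposition 3·2*

For $p\in\Gamma_F$, choose an open or closed lower half-line $H_p$ whose probability under $F$ is $e^{-p}$, with $H_0=\mathbb R$. Write $e^{-\tilde p}$ for its probability under $\tilde F$. Define $H'_q$ and $\tilde q$ in the same way from $G$ and $\tilde G$. Then

$$P(H_p\times H'_q)=e^{-\ell(p,q)},\qquad Q(H_p\times H'_q)=e^{-\tilde\ell(\tilde p,\tilde q)}.\tag{A2·1}$$

As $w\le1$, the probabilities of any rectangle under $P$ and $Q$ differ by at most $\varepsilon$. Copulas are 1-Lipschitz in each argument, so $|e^{-\tilde\ell(p,q)}-e^{-\ell(p,q)}|\le3\varepsilon$. Both exponentials are at least $e^{-p-q}$, which proves (i).

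For (ii), assume by symmetry that $F\in\mathcal M(0)$ and $G\in\mathcal M(\xi)$. It suffices to consider $0<\varepsilon<1$. Until the last step, constants depend only on $K$ and $\xi$.

*Step 1: interpolation across a gap.* Fix $s\in(0,1]$. Put $b(z)=\ell(s,z)$ and $\tilde b(z)=\tilde\ell(s,z)$, and give both functions the value $s$ for $z<0$. They are convex on $\mathbb R$, with slopes in $[0,1]$. For $\eta\in\mathbb R$ and $0<\tau\le1$, set

$$D_\eta(z)=\tilde b(z+\eta)-b(z),\qquad\Omega(\tau)=\sup_I\,\inf_\eta\,\operatorname{osc}(D_\eta;I).$$

Here $I$ ranges over closed intervals in $[0,3-\tau]$ of length at most $\tau$, and osc denotes the maximum minus the minimum. Clearly $\Omega(\tau)\le\tau$.

If $J=[z',z'']\subset[0,3-h]$ has length at most $h$, then, for every $\eta$ and every $z\in J$,

$$D_\eta(z')\wedge D_\eta(z'')-\Omega(h)\le D_\eta(z)\le D_\eta(z')\vee D_\eta(z'')+\Omega(h).\tag{A2·2}$$

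To see this, take any $\eta'$. The difference $D_\eta-D_{\eta'}$ is monotone, because $\tilde b$ is convex. Its value at $z$ is therefore at most its value at one endpoint $z^*$ of $J$, whence

$$D_\eta(z)\le D_\eta(z^*)+\operatorname{osc}(D_{\eta'};J).$$

Taking the infimum over $\eta'$ gives the upper bound. The lower bound is obtained in the same way.

*Step 2: choice of a level.* Put $M_1=2K3^{1+\xi}$ and $\rho_1=(h/M_1)^{1/\xi}$. Fix $h_0\in(0,1]$ so small that $\rho_1\le\min\{1/16,1/(6K+6)\}$ whenever $h\le h_0$. By (3), applied to $F$ with exponent zero, there is a number

$$\rho\in[\rho_1/(2K+1),\rho_1]\quad\text{such that}\quad p=s\rho\in\Gamma_F.$$

By (3), applied to $G$, every gap of $\Gamma_G/\rho$ that meets $[0,3]$ has length at most $h$.

Take $h=h_0$ for the moment. Part (i) gives $D_0(z)=O(\varepsilon)$ at the points of $\Gamma_G/\rho$ in $[0,2]$. Using (A2·2) in the gaps, one obtains

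$$|\tilde A(s)-A(s)|=|D_0(1-s)|\le M\varepsilon+\Omega(h_0).\tag{A2·3}$$

*Step 3: a recursion.* It will be shown that, for $0<2h\le\tau\le h_0$,

$$\Omega(\tau)\le2\Omega(h)+M\varepsilon\,\tau^\alpha h^{-\beta}\{\log(e/h)\}^{1/2},\tag{A2·4}$$

with $\alpha=\frac12$ and $\beta=1/(2\xi)$.

Choose $\rho$ and $p$ as in Step 2, and put $\kappa=\varepsilon w(\rho\tau)$. Since $\rho\asymp h^{1/\xi}$ and $\tau\ge h$, it is enough to prove that $\Omega(\tau)\le2\Omega(h)+O(\kappa/\rho)$. Let $c>0$ be a small constant. If $\kappa>c\rho\tau$, this follows from $\Omega(\tau)\le\tau$. Assume therefore that $\kappa\le c\rho\tau$. Then $\varepsilon\le c$, and (A1·1) applies for all $m\in[\rho\tau,\frac12]$, with $\varepsilon w(m)\le\kappa m/(\rho\tau)$.

Given $I$, let $[z_0,z_1]$ be the smallest interval containing it whose endpoints belong to $\Gamma_G/\rho$. Then $z_1-z_0\le2\tau$ and $z_1\le3-h$. Take $z\in[z_0,z_1]\cap(\Gamma_G/\rho)$, and write $q_0=\rho z_0$ and $q=\rho z$. By (A2·1),

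$$\ell(p,q)-\ell(p,q_0)=-\log\Big[1-\frac{P\{H_p\times(H'_{q_0}\setminus H'_q)\}}{P(H_p\times H'_{q_0})}\Big].$$

The numerator is at most $2\rho\tau$ and changes by $O(\kappa)$ when $P$ is replaced by $Q$. The denominator is at least $\frac12$ and changes by at most $\varepsilon$. As $\varepsilon\rho\tau\le\kappa$, it follows that

$$\tilde\ell(\tilde p,\tilde q)-\tilde\ell(\tilde p,\tilde q_0)=\rho\{b(z)-b(z_0)\}+O(\kappa).\tag{A2·5}$$

The same argument with $\mathbb R$ in place of $H_p$ gives

$$\tilde q-\tilde q_0=\rho(z-z_0)+O(\kappa).\tag{A2·6}$$

Next, apply (A1·1) to $H_p^c\times\mathbb R$ with $m=\rho(s\vee\tau)$. This yields $\tilde p-p=O\{\kappa(s\vee\tau)/\tau\}$. Put $\tilde\rho=\tilde p/s$ if $s\ge\tau$, and $\tilde\rho=\rho$ otherwise. In both cases,

$$\tilde p=s\tilde\rho+O(\kappa),\qquad\tilde\rho=\rho+O(\kappa/\tau),$$

and $\rho/2\le\tilde\rho\le2\rho$ if $c$ is small enough.

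Let $\eta=\tilde q_0/\tilde\rho-z_0$, which does not depend on $z$. By (A2·6), $\tilde q/\tilde\rho=z+\eta+O(\kappa/\rho)$. Since $\tilde\ell$ is homogeneous and 1-Lipschitz in each argument, the left-hand side of (A2·5) equals

$$\tilde\rho\{\tilde b(z+\eta)-\tilde b(z_0+\eta)\}+O(\kappa).$$

The term in braces lies in $[0,2\tau]$, so replacing $\tilde\rho$ by $\rho$ costs another $O(\kappa)$. Hence

$$D_\eta(z)-D_\eta(z_0)=O(\kappa/\rho)$$

at all grid points of $[z_0,z_1]$. Applying (A2·2) to the gaps gives $\operatorname{osc}(D_\eta;I)\le2\Omega(h)+O(\kappa/\rho)$, which proves (A2·4).

*Step 4: solution of the recursion.* Consider any $\alpha\in(0,1]$ and $\beta>0$. Iterate (A2·4) along $\tau_j=h_0\Lambda^{-j}$, where $\Lambda\ge2$, and use $\Omega(\tau_N)\le\tau_N$. With $M$ now depending on $\Lambda$, this gives

$$\Omega(h_0)\le(2/\Lambda)^N+M\varepsilon\sum_{j=0}^{N-1}(2\Lambda^{\beta-\alpha})^j(j+1)^{1/2}.$$

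If $\alpha>\beta$, choose $\Lambda$ so that $2\Lambda^{\beta-\alpha}<1$ and let $N\to\infty$. Then $\Omega(h_0)\le M\varepsilon$.

If $\alpha\le\beta$, let $N$ be the least integer such that $\Lambda^{-N(1+\beta-\alpha)}\le\varepsilon$. Then

$$\Omega(h_0)\le M2^NN^{3/2}\varepsilon^{1/(1+\beta-\alpha)}.$$

For any $\zeta>0$, a large enough $\Lambda$ makes $2^NN^{3/2}=O(\varepsilon^{-\zeta})$.

When $\alpha=\frac12$ and $\beta=1/(2\xi)$, the first case is $\xi>1$, and in the second case $1/(1+\beta-\alpha)=2\xi/(1+\xi)$. No constant depends on $s$, so (A2·3) completes the proof.

## Appendix 3

### *Proof of Proposition 5·1*

The usual two-point bound will be used. If the laws of the sample under $A$ and $A'$ are at total variation distance $v$, the sum of the two risks of any estimator is at least $(1-v)|A(t)-A'(t)|$, for each $t$.

For the first assertion, take uniform marginals and $A(t)=1-\theta t(1-t)$, with $\frac14\le\theta\le\frac34$. On the scale $(p,q)$, the density is $e^{-\ell}(\ell_1\ell_2-\ell_{12})$, where subscripts denote partial derivatives. Its logarithmic derivative in $\theta$ is bounded by $M(1+p)$, so the Fisher information is bounded. Two values of $\theta$ separated by a small multiple of $n^{-1/2}$ give the result.

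The second assertion takes five steps.

*Step 1: copulas near perfect dependence.* Let $W$ have mean zero and values in $[-1,1]$. For small $r>0$, put $B=e^{rW}E(e^{-rW})$, so that $E(1/B)=1$ and $|\log B|\le2r$. Let $E_1<E_2<\cdots$ be a unit Poisson process, marked by independent copies $B_i$ of $B$. Set $S=E_1$ and $T=\min_iE_iB_i$. Then

$$\mathrm{pr}(S>p,T>q)=e^{-\ell_W(p,q)},\qquad\ell_W(p,q)=E\max(p,q/B).$$

Thus $(e^{-S},e^{-T})$ has a copula of the form (1), with dependence function $A_W$, say. Also $|\log(T/S)|\le2r$, and

$$\ell_W(p,q)=p\vee q\quad\text{whenever }|\log(q/p)|\ge2r.\tag{A3·1}$$

For fixed $y$, one has $\ell_W(1,e^{ry})=1+rE(y-W)^++O(r^2)$. The function $y\mapsto E(y-W)^+$ determines the law of $W$. Hence, if $W$ and $W'$ have different laws, there are $c>0$ and points $t_r$ such that, for all small $r$,

$$|A_W(t_r)-A_{W'}(t_r)|\ge cr.\tag{A3·2}$$

*Step 2: the marginals.* For small $\rho$, put $r=K(\rho/2)^\xi/9$ and

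$$p_j=\rho e^{8rj},\qquad q_j=\rho e^{8rj+4r}\qquad(0\le j\le j_0),$$

where $j_0$ is the first index such that $e^{-p_j}\le K(1-e^{-p_j})^{1+\xi}$.

Let $X$ be a nonincreasing function of $S$ which takes a different negative integer value on each interval $(p_j,p_{j+1}]$ and on $(p_{j_0},\infty)$. Call these values coarse. When $S\le p_0$, the value of $X$ is positive and is called fine. Define $Y$ from $T$ and the $q_j$ in the same way.

The coarse atoms satisfy (2). For the unbounded intervals, this follows from the choice of $j_0$. For the others, it holds because

$$e^{-p}-\exp(-pe^{8r})\le9r(1-e^{-p})\le K(1-e^{-p})^{1+\xi}\qquad(p\ge\rho).$$

By (A3·1), if the fine values of each coordinate are merged into one category, the law of $(X,Y)$ does not depend on $W$. Moreover, $Y$ is fine whenever $X$ is, and the probability that $Y$ alone is fine is $O(\rho r)$.

Now let $\xi<1$, and take $\rho=n^{-1/(1+\xi)-\zeta}$ with $0<\zeta<\xi/(1+\xi)$. Then

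$$n\rho\to\infty,\qquad n\rho^2\to0,\qquad\theta_n=n\rho r\asymp n^{-\zeta(1+\xi)}.$$

Fix an integer $k$ such that $n\theta_n^k\to0$. With probability tending to one, no observation has exactly one fine coordinate, and the number $N$ of fine pairs is at most $2n\rho$.

*Step 3: two laws with matching local patterns.* The following construction is in the spirit of moment matching (Lepski, Nemirovski & Spokoiny, 1999). For $2\le j\le k$ and $g\in[0,2]^{j-1}$, let $f_W(\pi,g)$ be the probability that the numbers

$$g_1+\cdots+g_{i-1}+W_i\qquad(1\le i\le j)$$

have rank vector $\pi$, where the $W_i$ are independent copies of $W$. Integrate $f_W(\pi,g)$ over $[0,2]^{j-1}$ against each monomial of degree less than $k$. Over all $j$ and $\pi$, this produces a finite number $d$ of functionals of the law of $W$.

On a fixed symmetric set of $d+3$ points in $[-1,1]$, the centred laws with positive masses form an open subset of an affine space of dimension $d+1$. The functionals are polynomials in the masses. By the Borsuk–Ulam theorem, a continuous map from such a set to $\mathbb R^d$ is not injective. There are therefore two different centred laws, those of $W$ and $W'$, for which all $d$ functionals agree. They depend only on $k$.

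*Step 4: the ranks cannot separate these laws.* Call the configuration the record of all coarse values, together with the two rank vectors of the fine pairs. It will be shown that its laws under $W$ and $W'$ are at total variation distance $o(1)$.

Condition on the data with fine values merged. The latent variables of the $N$ fine pairs are then independent copies of $(S,T)$ given $S\le\rho$. Under this conditioning, $S/\rho$ is within $O(\rho)$ of the uniform law in total variation. Also $T=SB_1$ unless $E_2\le e^{4r}E_1$, an event of probability $O(\rho r)$. At a total cost $O(n\rho^2)$, one may thus replace the pairs $(\log S_i,\log T_i)$, up to translations, by

$$(\log U_i,\ \log U_i+rW_i)\qquad(1\le i\le N),$$

where all variables are independent and the $U_i$ are uniform.

The first rank vector is uniform and independent of the permutation linking the two vectors, so only that permutation matters. The spacings of the ordered $\log U_i$ are independent exponential variables with rates $1,\ldots,N-1$ (Rényi, 1953). Cut the ordered sample at each spacing greater than $2r$. No inversion crosses a cut. The probability that some block has more than $k$ points is at most $N(2Nr)^k=O(n\theta_n^k)$.

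Given the cuts, the blocks are independent. In a block of size $j\le k$, the spacings divided by $r$ have a density proportional to $\exp(-r\sum a_ig_i)$ on $[0,2]^{j-1}$, with $a_i\le N$. This density does not depend on the law of $W$, and it is uniformly within $O(\theta_n^k)$ of a polynomial of degree less than $k$. By Step 3, the two laws of the block's permutation differ by $O(\theta_n^k)$. Summing over blocks gives $O(n\theta_n^k)=o(1)$.

*Step 5: reduction to ranks.* This step uses Ramsey's theorem, as Moran, Snir & Manber (1985) did for decision trees. In each marginal, spread the top probability $n^{-2}$ continuously. Divide the rest of the fine part into finitely many atoms of mass at most $\min(n^{-3},Kn^{-2-2\xi})$. Then $F,G\in\mathcal M(\xi)$, wherever these atoms are placed in increasing order. With probability $1-O(n^{-1})$, the fine observations in each coordinate fall on distinct atoms.

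Given an estimator, consider the test that selects whichever of $A_W(t_r)$ and $A_{W'}(t_r)$ is closer to its value at $t_r$. A configuration with $N$ fine pairs and a set of $2N$ positive integers determine a sample, on assigning the $N$ smallest integers to $X$ and the others to $Y$. Colour each such set by the list of the test's decisions over all these configurations. There are finitely many colours. Ramsey's theorem, applied successively for $N=1,\ldots,n$, yields an infinite set of integers whose subsets of size $2N$ have a common colour for each $N\le n$.

Place the fine atoms of $F$ on the first elements of this set and those of $G$ on later elements. Outside an event of probability $o(1)$, the test now depends only on the configuration. By Step 4, its two error probabilities sum to at least $1-o(1)$. In view of (A3·2), for large $n$,

$$R_n(\xi)\ge cr/5\asymp n^{-\xi/(1+\xi)-\xi\zeta}.$$

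As $\zeta$ may be arbitrarily small, the proof is complete.

## Appendix 4

### *Proof of Proposition 6·1*

The lower bound of order $n^{-1/2}$ in Appendix 3 used fixed marginals, so it still applies. For the bound of order $n^{-\xi}$, use Steps 1 and 2 of that appendix with $\rho=1/(4n)$ and continuous fine parts. Compare $W=0$ with $W'$ uniform on $\{-1,1\}$. The two laws of the sample agree on the event that all values are coarse, which has probability $\exp(-n\rho e^{4r})\ge e^{-1/2}$. The two-point bound and (A3·2) give a risk of order at least $r\asymp n^{-\xi}$.

For the upper bound, put $P=P_{A,F,G}$, $\tilde A=A_n^*$, $Q=P_{\tilde A,F,G}$ and $\varepsilon=2\Delta^*(P_n,P)$. Then $\Delta^*(P_n,Q)\le\varepsilon/2$ and $\Delta(P,Q)\le\varepsilon$.

The function $f=k_{\rho,t}-k_{\rho,t'}$ vanishes outside $B_\rho$ and satisfies $|f|\le|\lambda(t)-\lambda(t')|$. In the coordinates $(p,q)$, the sets $\{f>a\}$ and $\{f<-a\}$ are Boolean combinations of nine half-planes. Let $\mathcal S$ consist of all these sets and the rectangles. Its dimension is bounded by an absolute constant. Integrating over $a>0$ gives $\Delta^*(P_n,P)\le2\Delta_{\mathcal S}(P_n,P)$, whence $E(\varepsilon)\le Mn^{-1/2}$. It remains to show that $\|\tilde A-A\|\le M\varepsilon^{2\gamma}$.

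Write $D=\tilde A-A$, and now let

$$\Omega(\tau)=\sup\{|D(t)-D(t')|:|\lambda(t)-\lambda(t')|\le\tau\},$$

so that again $\Omega(\tau)\le\tau$. With $M_1$ and $h_0$ as in Appendix 2, take $h\le h_0$ and $\rho=(h/M_1)^{1/\xi}$.

For $0<r\le\rho$, let $x_r$ be obtained by rounding the two coordinates of $(rt,r(1-t))$ up to $\Gamma_F$ and $\Gamma_G$. Write $D(x)=D\{p/(p+q)\}$ when $x=(p,q)$. By (3), rounding increases the logarithm of each coordinate by at most $h$, so

$$|D(x_r)-D(t)|\le\Omega(h).\tag{A4·1}$$

Taking $h=h_0$ and $r=\rho$, and using Proposition 3·2(i), one finds

$$\|D\|\le M\varepsilon+\Omega(h_0).\tag{A4·2}$$

Now let $2h\le\tau\le h_0$. The claim is that

$$\Omega(\tau)\le2\Omega(h)+M\tau\varepsilon w(\rho)/\rho.\tag{A4·3}$$

This is immediate if $\varepsilon w(\rho)>\rho/2$, so assume the contrary. Put

$$g(x)=e^{-\ell(x)}-e^{-\tilde\ell(x)}=a(x)D(x),\qquad a(x)=(p+q)\int_0^1e^{-\theta\ell(x)-(1-\theta)\tilde\ell(x)}\,d\theta.$$

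Since $P$ and $Q$ have the same marginals,

$$\int k_{\rho,t}\,d(P-Q)=\frac1\rho\int_0^\rho g(x_r)\,dr.$$

The set $B_\rho$ is a union of two rectangles, each of probability at most $2\rho$ under $P$. By (A1·1), its probability is $O(\rho)$ under $P_n$ and $Q$ as well. Let $|\lambda(t)-\lambda(t')|\le\tau$, and define $x'_r$ from $t'$. Comparing both $P$ and $Q$ with $P_n$ in the definition of $\Delta^*$ gives

$$\frac1\rho\int_0^\rho\{g(x_r)-g(x'_r)\}\,dr=O\{\tau\varepsilon w(\rho)\}.\tag{A4·4}$$

The complement of the quadrant associated with $x'_r$ in (A2·1) is a disjoint union of two rectangles of probability at most $2\rho$. Hence $g(x'_r)=O\{\varepsilon w(\rho)\}$, by (A1·1). Corresponding coordinates of $x_r$ and $x'_r$ have ratios $1+O(\tau)$, so $a(x_r)/a(x'_r)=1+O(\tau)$. Therefore

$$g(x_r)-g(x'_r)=a(x_r)\{D(x_r)-D(x'_r)\}+O\{\tau\varepsilon w(\rho)\}.$$

By (A4·1), $D(x_r)-D(x'_r)$ is within $2\Omega(h)$ of $D(t)-D(t')$. Substitute in (A4·4) and divide by $\rho^{-1}\int_0^\rho a(x_r)\,dr$, which is at least $\rho/4$. This proves (A4·3).

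Inequality (A4·3) yields (A2·4) with $\alpha=1$ and $\beta=1/(2\xi)$. Step 4 of Appendix 2 then gives $\Omega(h_0)\le M\varepsilon$ if $\xi>\frac12$, and $\Omega(h_0)\le M\varepsilon^{2\gamma}$ for every $\gamma<\xi$ otherwise. The result follows from (A4·2) and Jensen's inequality.

## References

Bücher, A., Dette, H. & Volgushev, S. (2011). New estimators of the Pickands dependence function and a test for extreme-value dependence. *Ann. Statist.* **39**, 1963–2006.

Capéraà, P., Fougères, A.-L. & Genest, C. (1997). A nonparametric estimation procedure for bivariate extreme value copulas. *Biometrika* **84**, 567–77.

Dietrich, N. & Trutschnig, W. (2026). Identifiability, convergence and nonparametric estimation of bivariate Archimax copulas. arXiv:2607.19087.

Dümbgen, L. & Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* **29**, 124–52.

Genest, C. & Nešlehová, J. (2007). A primer on copulas for count data. *Astin Bull.* **37**, 475–515.

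Genest, C., Nešlehová, J. G. & Rémillard, B. (2017). Asymptotic behavior of the empirical multilinear copula process under broad conditions. *J. Mult. Anal.* **159**, 82–110.

Genest, C. & Segers, J. (2009). Rank-based inference for bivariate extreme-value copulas. *Ann. Statist.* **37**, 2990–3022.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Oper. Res.* **56**, 607–17.

Gudendorf, G. & Segers, J. (2012). Nonparametric estimation of multivariate extreme-value copulas. *J. Statist. Plan. Infer.* **142**, 3073–85.

Hall, P. & Tajvidi, N. (2000). Distribution and dependence-function estimation for bivariate extreme-value distributions. *Bernoulli* **6**, 835–44.

Kojadinovic, I. (2017). Some copula inference procedures adapted to the presence of ties. *Comp. Statist. Data Anal.* **112**, 24–41.

Lepski, O., Nemirovski, A. & Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Prob. Theory Rel. Fields* **113**, 221–53.

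Li, Y., Long, P. M. & Srinivasan, A. (2001). Improved bounds on the sample complexity of learning. *J. Comp. Syst. Sci.* **62**, 516–27.

Moran, S., Snir, M. & Manber, U. (1985). Applications of Ramsey's theorem to decision tree complexity. *J. Assoc. Comp. Mach.* **32**, 938–49.

Nasri, B. R. & Rémillard, B. N. (2023). Identifiability and inference for copula-based semiparametric models for random vectors with arbitrary marginal distributions. arXiv:2301.13408.

Olsson, U. (1979). Maximum likelihood estimation of the polychoric correlation coefficient. *Psychometrika* **44**, 443–60.

Pickands, J. (1981). Multivariate extreme value distributions. *Bull. Int. Statist. Inst.* **49**, 859–78.

Rényi, A. (1953). On the theory of order statistics. *Acta Math. Acad. Sci. Hung.* **4**, 191–231.

Zhang, D., Wells, M. T. & Peng, L. (2008). Nonparametric estimation of the dependence function for a multivariate extreme value distribution. *J. Mult. Anal.* **99**, 577–88.
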